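\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{booktabs}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{One Unit per User:\\ A Short Proof That Item Counts Give Sharp Ranker Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evaluator who sees only item-level purchase counts can still bound the performance gap between two recommenders. Xu, Wang, and Zhou showed that a linear program gives the best possible bounds, whether the counts are exact or known within integer limits. Their proof cites total unimodularity and the Hoffman--Kruskal theorem. We give a short proof of the full statement from first principles. If a solution splits $r$ users between items, those users hold $r$ units of mass and can therefore bring at most $r$ counts to integer values. Holding these counts fixed takes at most $r-1$ linear equations, while the users supply $r$ unknowns, so the solution can be moved in two opposite directions. The proof uses no determinant, graph, slack variable, or theorem of linear programming. It also covers merged item bins and several purchases per user.
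\end{abstract}

\section{Introduction}

Suppose an evaluator knows what two recommenders would show to each user of a shop. For some users it does not know what they bought, and the shop reports only how many of them bought each item. Many assignments of purchases to users fit such a report. The evaluator wants the smallest and largest performance gap over all of them.

Xu, Wang, and Zhou~\cite{xu2026} compute these two numbers with a linear program in which a user may be spread over several items. Their main theorem says that spreading gains nothing: actual assignments attain both optima. This is an instance of the classical integrality of transportation polytopes~\cite{birkhoff1946,dantzig1951,hoffman1956}, and their proof leaves the work to that theory.

The shortest direct proofs we know examine the pattern of fractional entries. They show that a row or column with an integer sum cannot contain exactly one such entry. They then trace an alternating cycle or path~\cite{schrijver2003,koehl2024}, or count the entries by rows and by columns and compare the result with a rank~\cite{lau2011}. We show that the pattern can be ignored. It is enough to add up the mass that the fractional entries carry.

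This note contributes two things.
\begin{itemize}
\item We prove the theorem of~\cite{xu2026} with arbitrary segments, history exclusions, and two-sided count limits (Section~\ref{sec:proof}). The only outside facts are that a continuous function attains its extrema on a nonempty compact set, and that a homogeneous linear system with more unknowns than equations has a nonzero solution.
\item We show that the same count handles the tiered and multi-item variants of~\cite{xu2026} (Section~\ref{sec:variants}).
\end{itemize}
The statements are known, and the contribution is the shorter argument. Section~\ref{sec:related} credits the ideas it builds on, and Section~\ref{sec:discussion} lists the steps it removes.

\section{Setting and a Small Example}
\label{sec:setting}

\subsection{Two split users}

Ranker $A$ shows item $a$ to two users, and ranker $B$ shows them item $b$. A purchase of $a$ scores $+1$, a purchase of $b$ scores $-1$, and a purchase of a third item $c$ scores $0$. The report says that $a$ was bought exactly once and that $b$ and $c$ were each bought at most once.

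One fractional solution divides user 1 evenly between $a$ and $b$, and user 2 evenly between $a$ and $c$. Let user $i$ move an amount $t_i$ toward $a$. The totals of $b$ and $c$ equal $1/2$, so they have room on both sides. Only $a$ needs an equation, namely $t_1+t_2=0$. One equation in two unknowns leaves a line of solutions. Along it the total score is $1/2+t_1$, and the extreme scores $0$ and $1$ occur at the actual assignments $t_1=\mp1/2$.

Now suppose that the report is exactly one $a$ and one $b$, and that both users are divided evenly between them. Two totals must be preserved. But these two items hold all the mass, so preserving one total preserves the other, and one equation is again enough. The general proof meets only these two situations.

\subsection{Formal setting}

We keep the notation of~\cite{xu2026}. Each of $n$ users has a finite candidate set $C_i$ and one relevant item $s_i\in C_i$. A known number $q_i(j)$ is the score of ranker $A$ minus that of ranker $B$ when $s_i=j$. The target is
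\[
D=\frac1n\sum_{i=1}^n q_i(s_i).
\]
In~\cite{xu2026} the scores come from NDCG@$k$ or Recall@$k$. Here they may be any real numbers.

\textbf{Linkage and release.} The item $s_i$ is known for the linked users $i\in V$ and unknown for the remaining users $i\in W$. The set $W$ is partitioned into segments $W_g$. For every segment $g$ and item $j$, the release gives integers $\ell_{gj}$ and $h_{gj}$ that bound from below and above the number of users in $W_g$ with $s_i=j$. Exact counts are the case $\ell=h$. A \emph{completion} is a choice of $s_i\in C_i$ for all $i\in W$ that respects these limits.

\textbf{Relaxation.} Take a variable $x_{ij}$ for each $i\in W$ and $j\in C_i$. The \emph{bin} $(g,j)$ consists of the variables $x_{ij}$ with $i\in W_g$, and its \emph{load} $y_{gj}(x)$ is their sum. The bins partition the variables. Put
\begin{equation}
\begin{aligned}
P=\Bigl\{x\ge0:\ &\textstyle\sum_{j\in C_i}x_{ij}=1\ \text{ for all } i\in W,\\
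&\ell_{gj}\le y_{gj}(x)\le h_{gj}\ \text{ for all } g,j\Bigr\}
\end{aligned}
\label{eq:polytope}
\end{equation}
and
\[
f(x)=\frac1n\Bigl(\sum_{i\in V}q_i(s_i)+\sum_{i\in W}\sum_{j\in C_i}q_i(j)x_{ij}\Bigr).
\]
A user is \emph{split} at $x\in P$ if at least two of its entries are positive. An unsplit user has a single positive entry, equal to $1$, which names its item. The points of $P$ with no split user are therefore exactly the completions, and $f=D$ at each of them.

\section{Sharp Bounds by Counting Mass}
\label{sec:method}

\subsection{One relevant item per user}
\label{sec:proof}

The following is Theorem~1 of~\cite{xu2026}. That statement assumes an integer point in $P$, but any point suffices.

\begin{theorem}[Sharp aggregate interval]
\label{thm:sharp}
If $P$ is nonempty, then $L=\min_P f$ and $U=\max_P f$ are attained by completions. Hence they are the least and greatest values of $D$ over all completions.
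\end{theorem}

\begin{proof}
Fix either optimization problem. Since $P$ is compact, we can choose an optimal point $x$ of greatest Euclidean norm. Suppose that it has $r\ge1$ split users. For each split user $i$, pick two positive entries and move an amount $t_i$ from the first to the second. Call the result $x+d$. The vector $d$ is linear in $t\in\mathbb R^r$, is nonzero when $t$ is, and changes no user's total.

Call a bin \emph{locked} if, at $x$, it has an integer load and receives mass from a split user. Unsplit users contribute integers, so each locked bin takes at least one of the $r$ units that the split users hold. Hence at most $r$ bins are locked. If exactly $r$ are, they take all of that mass, so the moves stay among them and fixing $r-1$ of their loads fixes the last. Thus at most $r-1$ homogeneous linear equations in the $r$ unknowns $t_i$ keep every locked load unchanged. Take a nonzero solution $t$.

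Any other bin touched by a move has a noninteger load, which lies strictly between its integer limits. Every entry touched by a move is positive. So, after scaling $t$ down, both $x+d$ and $x-d$ lie in $P$. Their values of $f$ average to the optimum, so both are optimal. Their squared norms average to $\|x\|^2+\|d\|^2>\|x\|^2$, contradicting the choice of $x$. Hence no user is split, and $x$ is a completion.
\end{proof}

\subsection{Merged bins and several relevant items}
\label{sec:variants}

Xu et al.\ also consider releases that merge unpopular items, and users with a known number $\kappa_i$ of relevant items. Both variants have a linear objective up to a constant, and the same count applies to them.

\begin{proposition}[Tiered and multi-item releases]
\label{prop:variants}
Partition the variables into bins in any way, with integer limits on each load. Replace the user constraints in~\eqref{eq:polytope} by $\sum_jx_{ij}=\kappa_i$ and $0\le x_{ij}\le1$, where each $\kappa_i$ is an integer. If the resulting set is nonempty, every linear function attains its minimum and maximum on it at points with entries in $\{0,1\}$.
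\end{proposition}

\begin{proof}
Choose an optimal $x$ of greatest norm. The fractional entries of user $i$ sum to an integer $r_i$. Suppose that $r=\sum_i r_i$ is positive. A user with $r_i>0$ has at least $r_i+1$ fractional entries, because each is less than one. Give this user $r_i$ moves, from one of these entries to $r_i$ distinct others. There are $r$ unknown amounts in all, and the change $d$ is nonzero whenever one of them is.

Lock the bins that have an integer load and contain a fractional entry. Each takes at least one of the $r$ units of fractional mass. As before, at most $r-1$ homogeneous equations preserve all locked loads, so some $d\ne0$ preserves them. All other touched loads and all touched entries are nonintegers. A small multiple of $d$ can therefore be added or subtracted without losing feasibility. Both resulting points are optimal and one has greater norm than $x$, a contradiction. Hence $r=0$.
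\end{proof}

\section{Related Work}
\label{sec:related}

\textbf{Total unimodularity.} The ranker model and Theorem~\ref{thm:sharp} are due to Xu et al.~\cite{xu2026}. The underlying integrality goes back to Birkhoff~\cite{birkhoff1946} for doubly stochastic matrices and to Dantzig~\cite{dantzig1951} for transportation problems. Hoffman and Kruskal~\cite{hoffman1956} derive it from a condition on subdeterminants, which is the route taken in~\cite{xu2026}. Budish et al.~\cite{budish2013} treat floors and ceilings on two nested families of constraints, a setting that contains both statements above.

\textbf{Alternating cycles and paths.} The usual elementary proof finds a cycle of fractional entries and perturbs them with alternating signs. Schrijver~\cite[Ch.~18]{schrijver2003} and Hurlbert~\cite{hurlbert} present it for bipartite perfect matchings. Koehl~\cite{koehl2024} carries it out for two-sided limits on rows and columns, where a walk may end without closing and further cases arise. Speegle~\cite{speegle2026} uses cycles, paths, and trees for possibly infinite matrices. Our final step, which exhibits two opposite feasible moves, is the standard one in this literature.

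\textbf{Counting equations.} The closest argument is the rank count that Lau, Ravi, and Singh~\cite[Chs.~1 and~3]{lau2011} give for bipartite matchings. The observation that one equation is redundant in the extreme case appears there. Preserving selected constraints with fewer equations than unknowns is also the method of Beck and Fiala~\cite{beck1981}. Lenstra, Shmoys, and Tardos~\cite{lenstra1990} compare the number of split jobs with the number of machines in a scheduling program. Using the values of the variables to count constraints is the idea behind the fractional tokens of Bansal, Khandekar, and Nagarajan~\cite{bansal2009}. Our proof combines these ideas in a case where the count collapses to one inequality. We have not seen it in this form, though we cannot rule out an earlier appearance for so classical a fact.

\section{Discussion}
\label{sec:discussion}

\textbf{What is removed.} Table~\ref{tab:steps} lists what each approach must establish when written out for~\eqref{eq:polytope}. All of them also select an extreme optimum, so that step is omitted.

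\begin{table}[t]
\caption{Steps in a self-contained proof of Theorem~\ref{thm:sharp}.}
\label{tab:steps}
\centering
\footnotesize
\begin{tabular}{@{}p{0.24\columnwidth}p{0.70\columnwidth}@{}}
\toprule
Approach & Steps \\
\midrule
Unimodularity & Bound all subdeterminants by induction. Express a vertex by a nonsingular subsystem. Apply Cramer's rule. \\
\addlinespace
Alternating walk & Show that split users and locked bins have two fractional entries each. Extract a simple cycle. Check parity and alternate signs. Treat paths separately, or first reduce to exact sums. \\
\addlinespace
Rank count & Show that split users and locked bins have two fractional entries each. Count the entries by users. Count them by bins. Remove one equation in the case of equality. \\
\addlinespace
Mass count & Note that each locked bin takes one of $r$ units. Remove one equation in the case of equality. \\
\bottomrule
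\end{tabular}
\end{table}

The saving is largest against the first approach and smallest against the rank count. Adapted to~\eqref{eq:polytope}, the rank count has one unknown for each of the $F$ fractional entries. It bounds the user equations by $F/2$, bounds the bin equations by $F/2$, and finds a dependence between the two families when both bounds are met. Our proof has one unknown per split user and no user equations. It compares locked bins directly with split users, so it needs neither $F$ nor the number of fractional entries in any bin. This is also why each user's two entries can be picked arbitrarily, with no attempt to make the moves join up.

\textbf{Scope.} The mass count needs disjoint bins, and some such condition is necessary. Let user 1 choose between $a$ and $b$, let user 2 choose between $c$ and $e$, and require exactly one purchase in each of the overlapping sets $\{a,c\}$ and $\{a,e\}$. Setting every entry to $1/2$ is feasible, but no completion exists. The reduced network, privacy analysis, and experiments of~\cite{xu2026} are separate from the theorem, and we do not revisit them.

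\section{Conclusion}

Sharpness of the aggregate interval follows from the fact that each user carries one unit. A set of $r$ split users has $r$ independent moves, and the bins that it locks impose at most $r-1$ conditions on them. An optimum of greatest norm therefore splits no user, for exact counts and count intervals alike.

\end{document}
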